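# On the existence of model averaging estimators that dominate ordinary least squares

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C21

**Keywords:** Admissibility; Finite sample size; Mean squared error; Model averaging; Multicollinearity

**Abstract**

This note asks when some data-dependent weights make a model averaging estimator dominate ordinary least squares in finite samples. The setting is a normal homoscedastic linear regression with unknown variance, any positive definite quadratic loss, and any set of submodels that includes the full model. We define an effective dimension of the candidate set and show that dominance is possible when it exceeds two and impossible when it is below two. The classical eigenvalue condition is necessary with two candidates. For almost every design, no such condition is needed once three or more candidates together omit at least three regressors. The boundary case is settled for two candidates, for nested models that add one regressor at a time, and for in-sample prediction loss.

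## 1. Introduction

Model averaging is a standard response to uncertainty about which regressors to use. Hoeting et al. (1999) survey the Bayesian approach. Frequentist weights have been built from information criteria (Buckland et al., 1997), Mallows' criterion (Hansen, 2007) and cross-validation (Hansen and Racine, 2012). Much of the theory concerns oracle risks. Recently, Peng (2026) showed that Mallows weights attain the minimax rate of convex aggregation, and Cui and Yang (2026) compared the averaging and selection oracles for non-nested models.

Oracle comparisons do not tell us whether an average is never worse than ordinary least squares (OLS). Hansen (2014) established this property asymptotically for Mallows weights, and Zhang et al. (2016) established it exactly. Both use nested models with at least four regressors per group, and both measure loss on the fitted values.

For other losses, including the ordinary mean squared error (MSE) of the coefficients, multicollinearity is an obstacle. A Stein rule, which averages two models, needs the trace of a certain matrix to exceed twice its largest eigenvalue (Bock, 1975; Brown, 1975; Ullah and Ullah, 1978; Hansen, 2016). Berger (1976) and Tan (2015) avoid this condition by shrinking in other directions, but their estimators are generally not model averages. George (1986) averages several Stein rules, each of which is already minimax.

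This paper studies the underlying existence question. Given a design, a loss and a candidate set, is there *any* choice of weights that dominates OLS? Under normal homoscedastic errors and positive definite loss, we answer it through an effective dimension $d_*$: yes if $d_*>2$, and no if $d_*<2$. The models may be non-nested and the weights may be arbitrary functions of the data. Either answer can occur when $d_*=2$, and we settle that case in three standard settings.

With two candidates, $d_*$ is the classical ratio of trace to largest eigenvalue. With three or more candidates that together omit at least three regressors, $d_*>2$ for almost every design, however collinear. Dominance can then hold even though it is impossible for every rule that shrinks toward a fixed mixture of the candidates.

The link between inadmissibility and transience is due to Brown (1971). Our construction borrows the idea of a flow to infinity from Lyons (1983), and it resembles the density functions of Rantzer (2001). The negative results use a variant of the method of Blyth (1951).

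Section 2 defines the estimators and the effective dimension. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation

Consider the regression

$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n),\tag{2.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p<n$, and $\beta$ and $\sigma>0$ are unknown. Write $\Sigma=(X^\top X)^{-1}$, $\hat\beta_{OLS}=\Sigma X^\top y$ and $\hat\sigma^2=|y-X\hat\beta_{OLS}|^2/(n-p)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

There are $M\ge2$ distinct candidate models, the last of which is the full model. For $m<M$, the restricted model $m$ omits a nonempty set $O_m$ of regressors. Let $d$ be the number of regressors in $\bigcup_mO_m$, and let $R_m$ consist of the columns of $I_p$ indexed by $O_m$. The restricted OLS estimator is

$$\hat\beta_m=\hat\beta_{OLS}-\Sigma R_m(R_m^\top\Sigma R_m)^{-1}R_m^\top\hat\beta_{OLS}.$$

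A *model average* is an estimator $\hat\beta(w)=\sum_{m=1}^Mw_m\hat\beta_m$, where $\hat\beta_M=\hat\beta_{OLS}$ and the $w_m$ are nonnegative measurable functions of $y$ that sum to one.

For a given positive definite matrix $H$, define

$$\mathrm{MSE}(\hat\beta)=E\{(\hat\beta-\beta)^\top H(\hat\beta-\beta)\}.$$

The choice $H=I_p$ gives coefficient MSE, and $H=X^\top X$ gives in-sample prediction loss.

We say that *dominance is possible* if some model average has strictly smaller MSE than OLS at every $(\beta,\sigma)$. We say that *dominance is impossible* if, for each fixed $\sigma$, any model average that is no worse than OLS at every $\beta$ equals OLS almost surely. Impossibility therefore holds even when $\sigma$ is known.

Put $\Omega=H^{1/2}\Sigma H^{1/2}$, $z=H^{-1/2}X^\top y$, $N_m=H^{-1/2}R_m$, and

$$B_m=\Omega N_m(N_m^\top\Omega N_m)^{-1}N_m^\top\Omega,\qquad m<M.\tag{2.2}$$

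The matrix $\sigma^2B_m$ is the reduction in the variance of $H^{1/2}\hat\beta$ achieved by model $m$. It is positive semidefinite, its range is that of $\Omega N_m$, and $\sum_mB_m$ has rank $d$. Direct calculation gives

$$H^{1/2}\{\hat\beta_{OLS}-\hat\beta(w)\}=F,\qquad F=\sum_{m<M}w_mB_mz.\tag{2.3}$$

The vector $z$ is normal with an unrestricted mean and covariance $\sigma^2\Omega^{-1}$, and it is independent of the residuals. Its density $f$ satisfies $H^{1/2}(\hat\beta_{OLS}-\beta)=-\sigma^2\nabla\log f(z)$. Hence

$$\mathrm{MSE}\{\hat\beta(w)\}-\mathrm{MSE}(\hat\beta_{OLS})=E\{|F|^2+2\sigma^2F^\top\nabla\log f(z)\}.\tag{2.4}$$

For smooth weights this equals $E\{|F|^2-2\sigma^2\operatorname{div}F\}$ (Stein, 1981). Dominance thus asks for a vector field, made from the directions $B_mz$, that expands volume quickly relative to its speed.

To measure this, let $\mathcal S$ be the set of all finite products $e^{t_1B_{m_1}}\cdots e^{t_jB_{m_j}}$ with $t_i\ge0$. Let $D$ be the open unit ball of $\mathbb R^p$. Define the *effective dimension* by

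$$d_*=\limsup_{r\to\infty}\frac{\log V(r)}{\log r},\qquad V(r)=\operatorname{vol}\bigcup_{g\in\mathcal S,\ \|g\|\le r}gD.\tag{2.5}$$

We always have $1\le d_*\le d$. When $M=2$, $d_*=\operatorname{tr}B_1/\|B_1\|$.

## 3. MSE comparison

All statements are made under the assumptions of Section 2 and hold for every $n>p$.

**Theorem 1.** *(a) If $d_*>2$, dominance is possible. (b) If $d_*<2$, or if $d\le2$, dominance is impossible.*

The proof is in Appendix A.2. We next show how to compare $d_*$ with two.

Call $v\ne0$ a *common leading eigenvector* if $B_mv=\|B_m\|v$ for all $m<M$. Let $\mathfrak g$ be the Lie algebra generated by the $B_m$, that is, the span of these matrices and their repeated commutators. Let $Y_1,\dots,Y_l$ be a basis of its skew-symmetric elements. Define $\Phi(B_m)$ as the largest exponential growth rate, as $t\to\infty$, among the $p\times p$ minors of

$$(Y_1e^{tB_m}u,\ \dots,\ Y_le^{tB_m}u,\ e^{tB_m}),\qquad u\in\mathbb R^p.\tag{3.1}$$

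Then $\Phi(B_m)\ge\operatorname{tr}B_m$, with equality when all the matrices $B_m$ commute.

**Theorem 2.** *(a) If $d\ge3$ and there is no common leading eigenvector, then $d_*>2$. (b) If there is a common leading eigenvector, then $d_*=\max_{m<M}\Phi(B_m)/\|B_m\|$.*

The proof is in Appendix A.3. In case (a), Lemmas 1 and 2 of the Appendix give the dominating weights as explicit integrals. An eigenvalue condition survives only in the degenerate case (b), which leads to the following result.

**Corollary 1.** *Fix $H$ and the candidate set, and suppose that $d\ge3$.*

*(a) If $M\ge3$, dominance is possible for Lebesgue-almost every $X$.*

*(b) Dominance is possible for every full-rank $X$ if and only if no regressor is omitted by all the restricted models.*

The proof is in Appendix A.4. Part (a) includes nested models with any grouping. Part (b) includes all-subset averaging with $p\ge3$.

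In three standard settings we can also settle the boundary $d_*=2$. One of them needs more notation. Suppose the candidates use the first $p_0,p_0+1,\dots,p$ regressors. Successive matrices (2.2) differ by matrices of rank one. The model with $i$ regressors therefore has matrix $\sum_{j>i}q_jq_j^\top$, for linearly independent vectors $q_{p_0+1},\dots,q_p$. Link $i$ and $j$ when $q_i^\top q_j\ne0$, and call the connected components *classes*. For a class $I$, let $d_I$ be its size and let $\ell_I=\|\sum_{j\in I}q_jq_j^\top\|$.

**Theorem 3.** *Suppose that $d\ge3$. In each of the following settings, dominance is impossible under the stated condition and possible otherwise.*

*(a) There are two candidates. The condition is $\operatorname{tr}B_1\le2\|B_1\|$.*

*(b) The candidates use the first $p_0,p_0+1,\dots,p$ regressors. The condition is that $\{p\}$ is a class and*

$$\ell_{\{p\}}\ \ge\sum_{I\ne\{p\}}d_I\ell_I.\tag{3.2}$$

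*(c) $H=X^\top X$ and the candidates are arbitrary. The condition is that the omitted sets are exactly $\{i,j\}$, $\{i,k\}$ and possibly $\{i\}$, and that regressors $j$ and $k$ are orthogonal after the regressors outside $\{i,j,k\}$ are partialled out.*

The proof is in Appendix A.5. The positive half of (a) is classical. Bock (1975) obtained the negative half for spherically symmetric shrinkage rules, whereas here the weight is arbitrary.

Part (b) is especially simple for coefficient MSE with $p_0=0$. The classes are then the smallest mutually orthogonal groups of regressors, and $\ell_I=\|(X_I^\top X_I)^{-1}\|$. For $p\ge3$, nested averaging can therefore dominate OLS unless the last regressor is exactly orthogonal to all the others and (3.2) holds.

It is essential that the relative weights of the restricted models depend on the data. Take $p\ge3$, $H=I_p$ and $\Sigma=I_p+2\mathbf 1\mathbf 1^\top$, and put $v=\mathbf 1/\sqrt p$. Every $B_m$ lies between $\Sigma$ and the matrix of a model that omits one regressor. Hence

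$$v^\top B_mv\ge\frac{(1+2p)^2}{3p}>p,\qquad \operatorname{tr}B_m-v^\top B_mv\le p-1.$$

So $\operatorname{tr}A<2\|A\|$ for every convex combination $A$ of the $B_m$. The proof of Theorem 3(a) applies to $A$. It shows that no average of OLS and a fixed mixture of restricted estimators dominates OLS, however large $p$ is. Nevertheless, by Theorem 3(b), an average over the full nested sequence does.

## 4. Concluding remarks

Away from the boundary $d_*=2$, the effective dimension decides whether model averaging can dominate OLS in finite samples. For $d\ge3$, multicollinearity can prevent dominance only when the matrices $B_m$ share a leading eigenvector. This is automatic with two candidates and exceptional with three or more.

Three limitations remain. First, the case $d_*=2$ is open in general, apart from $d\le2$ and the settings of Theorem 3. Second, our weights are not Mallows weights. They establish existence, and their gain may be small. Third, the analysis requires normal homoscedastic errors and a positive definite loss matrix.

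## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on $X$, $H$ and the construction at hand, but not on $t$, $z$ or $(\beta,\sigma)$.

### A.1. Preliminary lemmas

Call a random path $Z_t$, $t\ge0$, *spreading* if it has the following properties.

* It solves $\dot Z_t=\sum_ma_m(t)B_mZ_t$ for measurable random controls $0\le a_m(t)\le C$.
* For some $\gamma>2\alpha\ge0$, we have $|Z_t|\le Ce^{\alpha t}$, and $Z_t$ has a density bounded by $Ce^{-\gamma t}$.

**Lemma 1.** *If a spreading path exists, dominance is possible.*

**Proof.** Put $\epsilon=(\gamma-2\alpha)/2$. Let $\rho_m$ be the density of the measure

$$A\mapsto E\int_0^\infty e^{\epsilon t}a_m(t)1\{Z_t\in A\}\,dt,$$

and define $\rho$ in the same way with $a_m$ replaced by one. Then $\rho_m\le C\rho$ and $(1+|z|^2)\rho(z)\le C$. For any normal density $f$, integration by parts in $t$ gives

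$$\int\sum_m\rho_m(B_mz)^\top\nabla f=E\int_0^\infty e^{\epsilon t}\frac{d}{dt}f(Z_t)\,dt=-Ef(Z_0)-\epsilon\int\rho f\le-\epsilon\int\rho f.\tag{A.1}$$

The boundary term at infinity vanishes because $Ef(Z_t)\le Ce^{-\gamma t}$. By a change of variables, the inequality between the two ends of (A.1) also holds for $\rho_m(sz)$ and $\rho(sz)$, for any $s>0$.

For $m<M$, set

$$w_m=c\int_0^1s^3\rho_m(sz/\hat\sigma)\,ds,\qquad\bar\rho=\int_0^1s^3\rho(sz/\hat\sigma)\,ds.\tag{A.2}$$

We have $\bar\rho\le C\min(1,\hat\sigma^2/|z|^2)$. For small $c>0$ the weights sum to at most one, and the remainder goes to the full model. Also $|F|^2\le Cc^2\hat\sigma^2\bar\rho$. Conditioning on $\hat\sigma$ and using (A.1), we bound (2.4) by

$$Cc^2E(\hat\sigma^2\bar\rho)-2c\epsilon\sigma^2E\bar\rho.$$

The ratio $\bar\rho/\hat\sigma^4=\int_0^{1/\hat\sigma}s^3\rho(sz)\,ds$ is nonincreasing in $\hat\sigma$. Chebyshev's association inequality, under the law of $\hat\sigma$ weighted by $\hat\sigma^4$, yields

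$$E(\hat\sigma^2\bar\rho)\le\frac{E\hat\sigma^6}{E\hat\sigma^4}E\bar\rho=\frac{n-p+4}{n-p}\sigma^2E\bar\rho\le5\sigma^2E\bar\rho.\tag{A.3}$$

Since $E\bar\rho>0$, one small value of $c$ makes (2.4) negative at every $(\beta,\sigma)$. ∎

**Lemma 2.** *If $d\ge3$ and there is no common leading eigenvector, there is a spreading path whose controls are constant in time. Moreover, $d_*>2$.*

**Proof.** Consider the convex combinations $A=\sum_ma_mB_m$ with all $a_m>0$. Each has rank $d$. If one satisfies $\operatorname{tr}A>2\|A\|$, take $Z_t=e^{tA}Z_0$ with $Z_0$ uniform on $D$. This path is spreading with $\alpha=\|A\|$ and $\gamma=\operatorname{tr}A$.

Otherwise, since $d\ge3$, the largest eigenvalue of each such $A$ is simple. Its eigenspace then varies smoothly with $A$. It cannot be constant, since letting $A\to B_m$ would produce a common leading eigenvector. So there is a segment $A_s$, $|s|\le\delta$, whose unit leading eigenvector $v(s)$ has $v'(0)\ne0$.

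Let $\lambda_1>\lambda_2\ge\lambda_3>0$ be the largest eigenvalues of $A_0$, and fix $0<\eta<\lambda_3/(p+4)$. Choose $\delta$ so small that:

* the eigenvalues of $A_s$ are within $\eta$ of those of $A_0$;
* $|s-s'|\le C|v(s)-v(s')|$;
* $v(s)^\top v(0)\ge3/4$.

Draw $s$ uniformly from $[-\delta,\delta]$. Independently, draw $Z_0$ uniformly from the ball of radius $1/4$ about $v(0)/2$. Put $Z_t=e^{tA_s}Z_0$.

Then $|Z_t|\le e^{\alpha t}$ with $\alpha=\lambda_1+\eta$. Given $s$, the density of $Z_t$ is at most $Ce^{-t(\operatorname{tr}A_0-p\eta)}$. Because $v(s)^\top Z_0\ge1/8$, this density vanishes at $z$ unless

$$\bigl|\,z/|z|-v(s)\bigr|\le Ce^{-t(\lambda_1-\lambda_2-2\eta)}.$$

For given $z$, this confines $s$ to an interval whose length is of the same order. The unconditional density is therefore at most $Ce^{-\gamma t}$, where

$$\gamma=\operatorname{tr}A_0+\lambda_1-\lambda_2-(p+2)\eta\ \ge\ 2\lambda_1+\lambda_3-(p+2)\eta\ >\ 2\alpha.$$

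In both cases, the Lie product formula shows that the matrix applied to $Z_0\in D$ is a limit of elements of $\mathcal S$. Its norm is at most $e^{\alpha t}$. Hence $Z_t$ lies in the set whose volume is $V(2e^{\alpha t})$. The density bound gives $V(2e^{\alpha t})\ge e^{\gamma t}/C$, so $d_*\ge\gamma/\alpha>2$. ∎

When a common leading eigenvector exists, use it as the first coordinate axis and write

$$z=(x,u)\in\mathbb R\times\mathbb R^{p-1},\qquad B_m=\|B_m\|\operatorname{diag}(1,\Lambda_m),\qquad0\preceq\Lambda_m\preceq I.\tag{A.4}$$

By a *normal mixture* we mean a nonzero positive mixture of normal densities with covariance at least $I$.

**Lemma 3.** *Dominance is impossible in each of the following cases.*

*(a) $d\le2$.*

*(b) The form (A.4) holds, and there are normal mixtures $\psi_t(u)$, $t\ge0$, such that*

$$\partial_t\psi_t+(\Lambda_mu)^\top\nabla\psi_t\ge0\ \text{ for all }m<M,\qquad\int\psi_t\le C(1+t)e^t.\tag{A.5}$$

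*Here $\psi$ is locally Lipschitz, and $\psi$ and its first derivatives decay exponentially in $u$, locally uniformly in $t$.*

*(c) The form (A.4) holds, and $\mathbb R^{p-1}$ is an orthogonal sum of subspaces of dimensions $d_j$, invariant under all $\Lambda_m$. On the $j$th subspace every $\Lambda_m$ has norm at most $\kappa_j$, where $\sum_jd_j\kappa_j\le1$.*

**Proof.** Suppose a model average is no worse than OLS for all $\beta$ at some $\sigma$. By rescaling $y$ and $H$, assume that $\sigma=1$ and $\Omega^{-1}\preceq I$.

Replace the weights by their conditional expectations given $z$, which do not depend on $\beta$. This lowers (2.4) by $E|F-E(F\mid z)|^2$. It therefore suffices to show that the new $F$ vanishes almost everywhere. Mixing (2.4) over $\beta$ gives

$$\int|F|^2f+2\int F^\top\nabla f\le0\tag{A.6}$$

for every normal mixture $f$ with finite second moments.

(a) This is essentially the two-dimensional admissibility result of Stein (1956). Write $z=z_1+z_2$, with $z_1$ in the range of $\sum_mB_m$ and $z_2$ orthogonal to it. For $L\ge1$, take $f_L=\exp\{-|z_1|^2/(2L^2)-|z_2|^2/2\}$. Then

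$$\int|F|^2f_L\le2\int|F||z_1|L^{-2}f_L,\qquad\int|z_1|^2L^{-4}f_L\le CL^{d-2}\le C.$$

The Cauchy–Schwarz inequality gives $\int|F|^2f_\infty<\infty$. Now split the right side of the first inequality at $|z_1|=R$. The inner part tends to zero as $L\to\infty$. The outer part is at most $C(\int_{|z_1|>R}|F|^2f_\infty)^{1/2}$. Letting $R\to\infty$ gives $F=0$.

(b) Write $F=(\rho x,\rho\Lambda u)$, where $\rho=\sum_mw_m\|B_m\|$ is bounded and $\Lambda=\Lambda(z)$ is a convex combination of the $\Lambda_m$. Suppose $\rho$ is not zero almost everywhere. After reversing the first axis if necessary, $\rho>0$ on a subset of $\{x>\epsilon\}$ of positive measure, for some $\epsilon>0$.

Let $J(s)=E(s+\sqrt2\zeta)_+^2$ with $\zeta$ standard normal. The ratio $J/J'$ tends to zero as $s\to-\infty$. The Cauchy–Schwarz inequality gives $J'^2\le2JJ''$, so $(J/J')'\le1/2$. Consequently, for large $L$,

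$$xJ'(x-L)\ge2J(x-L)\quad(x\ge\epsilon),\qquad\delta_L:=\int_{-\infty}^{\epsilon}J(x-L)\,dx=o\{J(\epsilon-L)\}.\tag{A.7}$$

Define

$$\chi_t(x)=e^{-2t}J(x-L)\exp(-x^2e^{-2t}/4).$$

This is a normal mixture. Indeed, $J$ mixes normal densities of precision $1/2$, and the last factor has precision at most $1/2$. By (A.7),

$$\partial_t\chi_t+x\partial_x\chi_t\ge-e^{-2t}\{2J(x-L)+(-x)_+J'(x-L)\}1\{x<\epsilon\}.$$

The integral of the right side over $x$ is at least $-3\delta_Le^{-2t}$.

Let $Q(t)=\int\rho\chi_t\psi_t\,dz$, which is finite and locally Lipschitz. Apply (A.6) to $f=\chi_t\psi_t$, and use (A.5) and $|F|^2\ge\rho^2x^2$. For almost every $t$,

$$Q'(t)\ge\frac12\int\rho^2x^2\chi_t\psi_t-C\delta_L(1+t)e^{-t},\tag{A.8}$$

where $C$ does not depend on $L$.

Thus $Q(t)\ge Q(0)-C\delta_L$. The region $x\le\epsilon$ contributes at most $C\delta_L$ to $Q(t)$. On the other hand, $Q(0)\ge J(\epsilon-L)/C$. By (A.7), we can fix $L$ so that, for all $t$, $Q(t)\ge Q(0)/2$ and at least half of $Q(t)$ comes from $x>\epsilon$.

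On that region $J(x-L)\le Cx^2$, so

$$\frac{Q(t)^2}{4}\le\int\rho^2x^2\chi_t\psi_t\int_{x>\epsilon}x^{-2}\chi_t\psi_t\le C(1+t)\int\rho^2x^2\chi_t\psi_t.$$

With (A.8), this gives $Q'\ge Q^2/\{C(1+t)\}$ for almost all large $t$. Integrating forces $1/Q$ to become negative, a contradiction.

(c) Apply (b) with $\psi_t(u)=\exp(-\frac12\sum_je^{-2\kappa_jt}|u_j|^2)$, where $u_j$ is the component of $u$ in the $j$th subspace. ∎

We next record two standard facts about the connected matrix group $G$ with Lie algebra $\mathfrak g$.

*Cartan decomposition* (Knapp, 2002, Chapters VI–VII). The algebra $\mathfrak g$ is closed under transposition, hence reductive. A skew-symmetric central element is orthogonal to all the $B_m$ and to all commutators, so it is zero. The connected group $K$ generated by $Y_1,\dots,Y_l$ is therefore a maximal compact subgroup of the semisimple part of $G$. In a suitable fixed orthonormal basis:

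* each symmetric element of $\mathfrak g$ is $khk^{-1}$, with $k\in K$ and $h\in\mathfrak g$ diagonal;
* each $g\in G$ is $k_1e^{h(g)}k_2$, with $k_1,k_2\in K$ and $h(g)\in\mathfrak g$ diagonal.

For $g\in\mathcal S$ all singular values are at least one. Hence $h(g)\succeq0$ and $\|h(g)\|=\log\|g\|$.

*Accessibility* (Jurdjevic and Sussmann, 1972; Krener, 1974). With $N=\dim G$, some product map $P(\tau)=e^{\tau_1B_{m_1}}\cdots e^{\tau_NB_{m_N}}$ is a local diffeomorphism into $G$ at a point $\tau^0$ with positive coordinates. Put $g_0=P(\tau^0)$. Then $\mathcal S$ contains a neighbourhood of $g_0$ in $G$.

**Lemma 4.** *There is a function $\varphi$ on diagonal matrices, equal to a maximum of finitely many linear forms, with the following properties.*

*(a) $\operatorname{vol}(Ke^hD)\le Ce^{\varphi(h)}$, with $C$ independent of $h$.*

*(b) For each $h$, there are independent random $k\in K$ and $u\in D$ such that $ke^{th}u$ has density at most $C_he^{-t\varphi(h)}$ for all $t\ge0$.*

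*(c) If $B_m=khk^{-1}$ with $k\in K$, then $\Phi(B_m)=\varphi(h)$.*

**Proof.** We use three facts about semialgebraic families (van den Dries, 1998; Yomdin and Comte, 2004).

* Their finite members have uniformly bounded cardinality.
* One point can be chosen semialgebraically from each nonempty member.
* Members of dimension at most $p$ that lie in a fixed ball have uniformly bounded $p$-dimensional Hausdorff measure.

A compact matrix group is a real algebraic manifold. So $K$ has an analytic semialgebraic chart $k(\theta)$, defined on a neighbourhood of $[-1,1]^l$. Finitely many left translates of the image of this cube cover $K$.

For $a=e^h$, consider the semialgebraic family of maps $\Psi_a(\theta,u)=k(\theta)au$ on $[-1,1]^l\times D$. Each $p\times p$ minor of the Jacobian has the form

$$\Bigl(\prod_{i\in I}a_i\Bigr)\sum_\nu c_\nu(\theta)(au)^\nu,$$

where $I$ indexes the $u$-columns used, $\nu$ is a multi-index, and $c_\nu$ is analytic. Define $\varphi(h)$ as the maximum of $\sum_{i\in I}h_i+\sum_i\nu_ih_i$ over all minors and all terms with $c_\nu\not\equiv0$.

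(a) Choose one point from each nonempty fibre of $\Psi_a$. The chosen set has dimension at most $p$ and uniformly bounded $p$-dimensional measure. All minors are at most $Ce^{\varphi(h)}$ in absolute value, so the area formula gives the claim.

(b) Take a minor that attains the maximum. At $a=e^{th}$ it equals $e^{t\varphi(h)}\{c(\theta,u)+o(1)\}$, uniformly as $t\to\infty$. Distinct $\nu$ give distinct monomials in $u$, so $c\not\equiv0$. Let $(\theta,u)$ be uniform on a small box where $|c|$ is bounded away from zero.

Condition on the $l$ variables that the minor does not differentiate. For large $t$, the remaining map is a local diffeomorphism with uniformly boundedly many preimages of any point. The change of variables formula gives the density bound. For bounded $t$, condition on $\theta$ instead.

(c) The Jacobian of $\Psi_a$ is obtained from $(Y_1au,\dots,Y_lau,a)$ by multiplying on each side by an invertible matrix that depends only on $\theta$. Conjugation by an element of $K$ changes (3.1) in the same way, after a rotation of $u$. By the Cauchy–Binet formula, these operations preserve the largest growth rate of the minors. ∎

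Parts (a) and (b) imply

$$\varphi(h)=\lim_{t\to\infty}t^{-1}\log\operatorname{vol}(Ke^{th}D).\tag{A.9}$$

We also need the following consequence. For any fixed $g'\in\mathcal S$ and $\kappa\ge0$,

$$\varphi\{h(gg')\}\le\kappa\|h(gg')\|\ \text{ for all }g\in\mathcal S\quad\Longrightarrow\quad d_*\le\kappa.\tag{A.10}$$

To see this, note that $gD\subset gg'D\subset Ke^{\bar h}D$, where $\bar h$ rounds the entries of $h(gg')$ up to integers. For $\|g\|\le r$, there are at most $C(1+\log r)^p$ possible matrices $\bar h$. Since $\varphi$ is Lipschitz, Lemma 4(a) gives $V(r)\le C(1+\log r)^pr^\kappa$.

### A.2. Proof of Theorem 1

(a) By (A.10), there is $g\in\mathcal S$ with $gg_0=k_1e^hk_2$ and $\varphi(h)>2\|h\|$. Put

$$b=(gg_0)^\top gg_0=k_2^{-1}e^{2h}k_2.$$

The set $\mathcal S$ is closed under transposition. Each $b'$ in a small compact neighbourhood $W$ of $b$ in $G$ equals $g_0^\top g^\top gP(\tau)$, with $\tau$ positive and continuous in $b'$. Thus $b'$ is the time-one map of a nonnegative, piecewise constant control that is bounded uniformly on $W$. Denote the corresponding map at time $s\in[0,1]$ by $\Gamma_s(b')$. It is uniformly bounded and has determinant at least one.

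Choose a compact neighbourhood $U$ of the identity in $G$ with $UbU^{-1}\subset W$. Below, "uniform" refers to right Haar measure. Let $\omega_0,\omega_1,\dots$ be independent and uniform on $U$. Independently, take $(k,u)$ from Lemma 4(b).

Start at $Z_0=\omega_0k_2^{-1}u$. During $[j,j+1]$, use the control belonging to $b_j=\omega_{j+1}b\,\omega_j^{-1}$. The products telescope, giving

$$Z_{j+s}=\Gamma_s(b_j)\,\omega_jk_2^{-1}e^{2jh}u,\qquad0\le s\le1.$$

In particular, $|Z_t|\le Ce^{2\|h\|t}$.

Given $\omega_j$, the element $b_j$ has a bounded density on $W$. So $(b_j,\omega_jk_2^{-1})$ has a bounded joint density on $W\times UK$, the same for all $j$. Let $b'$ and $\omega'$ be uniform on $W$ and $UK$, independent of each other and of $(k,u)$. By right invariance, $\omega'k$ is also uniform on $UK$. The law of $Z_{j+s}$ is therefore at most $C$ times the law of

$$\Gamma_s(b')\,\omega'\,ke^{2jh}u.$$

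Conditioning on $(b',\omega')$ and applying Lemma 4(b), we find that $Z_t$ has density at most $Ce^{-2\varphi(h)t}$. The path is spreading, and Lemma 1 applies.

(b) The case $d\le2$ is Lemma 3(a). Suppose $d\ge3$ and $d_*<2$. By Lemma 2 there is a common leading eigenvector, so (A.4) holds.

Let $\mathcal T_t$ be the set of products of matrices $e^{t_i\Lambda_{m_i}}$ with $t_i\ge0$ and $\sum_it_i=t$. Define

$$T_t(u)=\inf_{g\in\mathcal T_t}|g^{-1}u|.$$

This function is positively homogeneous and 1-Lipschitz in $u$, and $T_0(u)=|u|$. For $s\ge0$ it satisfies

$$e^{-s}T_t\le T_{t+s}\le T_t,\qquad T_{t+s}(e^{s\Lambda_m}u)\le T_t(u).\tag{A.11}$$

For $g\in\mathcal T_t$, the matrix $\operatorname{diag}(e^t,g)$ belongs to $\mathcal S$ and has norm $e^t$. Hence, for some $\eta>0$,

$$\operatorname{vol}\{u:T_t(u)<1\}\le Ce^{-t}V(e^t)\le Ce^{(1-\eta)t}.$$

Put $f_t=e^{-\delta T_t}$ with $0<\delta\le1$. Homogeneity gives $\int f_t\le C_\delta e^{(1-\eta)t}$. By (A.11), $f$ is locally Lipschitz and $\partial_tf_t+(\Lambda_mu)^\top\nabla f_t\ge0$ almost everywhere.

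Let $\bar f_t(u)=Ef_t(u+\zeta)$ with $\zeta\sim N(0,I_{p-1})$. Since $\log f_t$ is $\delta$-Lipschitz,

$$\partial_t\bar f_t+(\Lambda_mu)^\top\nabla\bar f_t\ge-E\{(\Lambda_m\zeta)^\top\nabla f_t(u+\zeta)\}\ge-\delta\,\frac{E(|\zeta|e^{|\zeta|})}{Ee^{-|\zeta|}}\,\bar f_t(u).$$

For small $\delta$ the last expression is at least $-\eta\bar f_t(u)$. Then $\psi_t=e^{\eta t}\bar f_t$ satisfies (A.5). The required decay follows from $e^{-t}|u|\le T_t(u)\le|u|$ and the Lipschitz bounds. Lemma 3(b) completes the proof. ∎

### A.3. Proof of Theorem 2

Part (a) is contained in Lemma 2. For (b), put $\kappa=\max_m\Phi(B_m)/\|B_m\|$.

By accessibility, $g_0U\subset\mathcal S$ for some neighbourhood $U$ of the identity in $K$. The elements of $g_0Ue^{tB_m}$ lie in $\mathcal S$ and have norm at most $Ce^{t\|B_m\|}$. Finitely many left translates of $U$ cover $K$, so

$$\operatorname{vol}(Ke^{tB_m}D)\le CV(Ce^{t\|B_m\|}).$$

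Lemma 4(c) and (A.9) now give $d_*\ge\kappa$.

For the reverse inequality, we use the triangle inequality for the Cartan decomposition (Kostant, 1973; Kapovich et al., 2009). It implies that $h(g_1g_2)$ is a convex combination of sums $h_1+h_2$, where each $h_i$ is a diagonal $K$-conjugate of $h(g_i)$.

The function $\varphi$ is convex and positively homogeneous. By (A.9), it takes equal values at diagonal $K$-conjugates. Therefore $\varphi\{h(g_1g_2)\}\le\varphi\{h(g_1)\}+\varphi\{h(g_2)\}$. For $g=\prod_ie^{t_iB_{m_i}}$, this gives

$$\varphi\{h(g)\}\le\sum_it_i\Phi(B_{m_i})\le\kappa\sum_it_i\|B_{m_i}\|=\kappa\log\|g\|.$$

The last equality uses the common leading eigenvector. Applying (A.10) with $g'=I$ yields $d_*\le\kappa$. ∎

### A.4. Proof of Corollary 1

(a) Let $\mathcal N_m$ be the range of $N_m$. The models are distinct, so $\mathcal N_1\ne\mathcal N_2$.

By (2.2), a common leading eigenvector can be scaled to $v=\Omega a$, with $a$ a unit vector in $\mathcal N_1\cap\mathcal N_2$. Since $N_m^\top B_m=N_m^\top\Omega$, we have $N_m^\top(\Omega v-\|B_m\|v)=0$. Taking the inner product with $a$ shows that $\|B_1\|$ and $\|B_2\|$ both equal $\lambda=|v|^2/(a^\top v)$. Thus

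$$(\Omega^2-\lambda\Omega)a\ \perp\ \mathcal N_1+\mathcal N_2.\tag{A.12}$$

The derivative of $(\Omega^2-\lambda\Omega)a$ with respect to $\Omega$ sends a symmetric matrix $\Delta$ to $\Delta v+(\Omega-\lambda I)\Delta a$. At any solution of (A.12) this map is onto $\mathbb R^p$, for the following reasons.

* If $v$ is parallel to $a$, then $v=\lambda a$ and the map is $\Delta\mapsto\Omega\Delta a$.
* Otherwise, the matrices with $\Delta a=0$ produce all vectors orthogonal to $a$. The choice $\Delta=\Omega$ produces a vector whose inner product with $a$ is $|v|^2>0$.

So (A.12) defines a manifold of codimension $\dim(\mathcal N_1+\mathcal N_2)$ in the space of $(\Omega,a,\lambda)$. The pair $(a,\lambda)$ contributes only $\dim(\mathcal N_1\cap\mathcal N_2)$ dimensions, which is fewer. The projection of this manifold on $\Omega$ is therefore a null set.

The map $X\mapsto\Omega$ is a submersion on full-rank matrices. Hence almost every $X$ has no common leading eigenvector, and Lemmas 1 and 2 apply.

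(b) If no regressor belongs to all the $O_m$, the ranges of the $B_m$ intersect only at zero. There is then no common leading eigenvector, whatever $X$ is.

Otherwise, take a unit vector $v\in\bigcap_m\mathcal N_m$ and choose $X$ so that $\Omega=I+pvv^\top$. Each $B_m$ is then $pvv^\top$ plus the orthogonal projection on $\mathcal N_m$. Lemma 3(c) applies with a single subspace, $d_1=p-1$ and $\kappa_1=1/(p+1)$. ∎

### A.5. Proof of Theorem 3

(a) If $\operatorname{tr}B_1>2\|B_1\|$, use Theorem 1(a). Otherwise, apply Lemma 3(c) to the eigenvectors of $\Lambda_1$.

(b) The largest restricted model has matrix $q_pq_p^\top$, so any common leading eigenvector is a multiple of $q_p$. Such an eigenvector exists exactly when $\{p\}$ is a class and $\ell_I\le\ell_{\{p\}}$ for all $I$. If there is none, dominance is possible by Lemmas 1 and 2.

Suppose there is one. If (3.2) holds, apply Lemma 3(c). Use the spans of the other classes, with $\kappa_I=\ell_I/\ell_{\{p\}}$, and the common kernel of the $B_m$, with rate zero.

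It remains to treat the case where (3.2) fails. We claim that $\mathfrak g$ contains $ab^\top$ for all $a,b$ in the span of any one class. It contains each $q_jq_j^\top$, and we add linked vectors one at a time.

Suppose the claim holds on a subspace with orthogonal projection $\Pi$. Write the next vector as $q=a+c$, with $a=\Pi q\ne0$ and $c\ne0$. Then

$$[\Pi,qq^\top]=ac^\top-ca^\top,\qquad[\Pi,[\Pi,qq^\top]]=ac^\top+ca^\top.$$

So $ac^\top$, $ca^\top$ and $cc^\top$ lie in $\mathfrak g$. For $b$ in the subspace, $[ba^\top,ac^\top]=|a|^2bc^\top$. Together with transposition, this completes the induction.

Thus $K$ contains all rotations within the span of each class. For the matrix $B=\sum_jq_jq_j^\top$ of the smallest model, (A.9) gives $\Phi(B)=\sum_Id_I\ell_I$. Since (3.2) fails, this exceeds $2\ell_{\{p\}}=2\|B\|$. Theorems 2(b) and 1(a) apply.

For the special case described after Theorem 3, let $H=I_p$ and $p_0=0$. The $q_j$ are then the columns of $T^{-1}$, where $X^\top X=T^\top T$ is the Cholesky factorization. By uniqueness of that factorization, $X^\top X$, $T$, $T^{-1}$ and $(T^{-1})^\top T^{-1}$ are block diagonal for the same partitions of the indices. This identifies the classes and the numbers $\ell_I$.

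(c) Now $\Omega=I$, and each $B_m$ is an orthogonal projection whose rank is the size of $O_m$. If some $O_m$ has at least three elements, apply (a) to that model and the full model. If no regressor belongs to all the $O_m$, there is no common leading eigenvector, and Lemmas 1 and 2 apply.

In the remaining case, each $O_m$ is $\{i\}$ or $\{i,j\}$ for a fixed $i$. The corresponding matrices are $vv^\top$ and $vv^\top+q_jq_j^\top$. Here $v$ is a unit vector, and the $q_j$ are $d-1$ linearly independent unit vectors orthogonal to $v$. There are three subcases.

*Some $q_j^\top q_k\ne0$ with $j\ne k$.* The commutator of the two matrices generates the rotations of the plane spanned by $q_j$ and $q_k$. By (A.9) and Theorem 2(b), $d_*\ge3$. Dominance is possible.

*The $q_j$ are orthogonal and $d=3$.* This is the configuration stated in the theorem, because $q_j^\top q_k$ is, up to sign, the stated partial correlation. Let $u_1,u_2$ be the coordinates along these two vectors, and let $u'$ collect the remaining coordinates of $u$. Put

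$$\psi_t(u)=e^{-|u'|^2/2}\int_0^{t+1}\exp\Bigl\{-\tfrac12e^{-2s}u_1^2-\tfrac12e^{-2(t+1-s)}u_2^2\Bigr\}\,ds.$$

A shift of the integration variable shows that $\psi_{t+\delta}(e^{\delta\Lambda_m}u)\ge\psi_t(u)$ for $\delta\ge0$. Also $\int\psi_t=C(1+t)e^t$. Dominance is impossible by Lemma 3(b).

*The $q_j$ are orthogonal and $d\ge4$.* Let $x,u_1,u_2,u_3$ be the coordinates along $v$ and three of the $q_j$. Write $\pi=u_1u_2u_3$ and $\tau_j=\log u_j$. On the region where $u_1,u_2,u_3>1$ and $1<x/\pi<2$, set

$$\rho=\frac{1}{\pi^2(1+|\tau|^2)},\qquad w_j=cs\rho\tau_j\quad(j=1,2,3),\qquad s=\min(\hat\sigma^2,1).$$

Set $\rho$ and these weights to zero elsewhere, and give all remaining weight to the full model.

In the coordinates $(x/\pi,\tau)$, the three fields $B_jz$ become $\partial/\partial\tau_j$, and Lebesgue measure has density $\pi^2$. In three dimensions,

$$\operatorname{div}\frac{\tau}{1+|\tau|^2}\ge\frac1{1+|\tau|^2}.$$

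Integration by parts has no boundary terms, because $w_j=0$ at $\tau_j=0$. It gives $\int F^\top\nabla f\le-cs\int\rho f$. Also $|F|^2\le15c^2s^2\rho$, and $Es^2\le5\sigma^2Es$ by the argument for (A.3). With $c=1/50$, the weights are valid and (2.4) is negative at every $(\beta,\sigma)$. Dominance is possible. ∎

In the last two subcases the matrices commute, so $d_*=2$ by Theorem 2(b). Both outcomes therefore occur on the boundary.
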